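# The Memory Horizon of Random RNNs with Tied Weights: A Sharp Cutoff for Noisy tanh Networks and a Lower Bound for Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean field theory assigns a timescale $\tau(\Sigma)$ to a random recurrent network, where $\Sigma$ is the correlation between two input sequences. We prove that this timescale determines how long any decoder can distinguish two initial states. We study a bias-free tanh RNN of width $N$, with one Gaussian weight matrix used at every step and isotropic white Gaussian inputs. The decoder knows the weights and a component of the inputs carrying a fraction $\Sigma<1$ of their variance. Fix two initial states of stationary norm, independently of the weights, at distance $\delta\ge N^{\varepsilon}$. A linear readout distinguishes them until time $(1-\varepsilon)\,2\tau\log\delta$. After time $(1+\varepsilon)\,2\tau\log\delta$, no decoder asymptotically beats guessing. This holds at every gain, including the chaotic phase. As $\Sigma\to1$, the constant $\tau$ diverges exactly at the edge of chaos. For the tied minimalRNN with bounded, symmetric, i.i.d. input coordinates, we prove a lower bound on the horizon that is exponential in the gate bias.

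## 1 Introduction

A recurrent network can use an early input only while its state carries information about that input. Chen, Pennington & Schoenholz (2018) proposed a theory of how long this lasts at initialization. They ran two copies of a random RNN on correlated inputs and computed the time $\tau$ over which the correlation of the states relaxes. They interpreted $\tau$ as the limit of memory and found that it predicts trainability on a delayed recall task. They argued that input noise keeps $\tau$ finite in a vanilla RNN, whereas a gate can make it arbitrarily large.

Two gaps separate that calculation from a theorem about memory. First, it redraws the weights at each step. Second, it follows a single statistic. A decoder that knows the weights might recover the input from a complicated function of the state long after correlations have settled. This is a particular concern in the chaotic phase, where the dynamics amplify small differences.

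Our main result closes both gaps for the bias-free tanh network with isotropic Gaussian inputs. We interpret the input correlation $\Sigma<1$ as the fraction of input variance known to the decoder. For two fixed states of stationary norm at distance of order $\sqrt N$, the total variation distance between the resulting state distributions falls from one to zero at time $(1+o(1))\tau(\Sigma)\log N$. We also prove that gating lengthens memory when the weights are tied, though we give no matching upper bound for the gated cell.

The main step concerns the end-to-end Jacobian. Although it can grow exponentially, its conditional expectation given the final state contracts at the mean field rate. We prove this uniformly over directions, including directions chosen after the weights are seen.

## 2 Related Work

The mean field theory of random recurrent networks goes back to Sompolinsky et al. (1988) and, for noisy discrete dynamics, Molgedey et al. (1992). Schoenholz et al. (2017) connected depth scales to trainability, and Gilboa et al. (2019) extended the untied theory to LSTMs and GRUs. Yang (2019) justified infinite-width limits with tied weights at fixed sequence length. Seleznova (2026) determined how long such limits last for linear recurrences.

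The closest work on memory is that of Toyoizumi & Abbott (2011) and Schuecker et al. (2018). They use statistical physics to compute the performance of linear readouts from a small fraction of the neurons. Our upper bound applies to every function of the whole state. Avelin & Karlsson (2022) observed cutoff in networks with independently redrawn weights, and Avelin (2026) proved such cutoffs. OpenAI (2026) proved cutoff for the symmetric Sherrington–Kirkpatrick model at high temperature. Here the couplings are fixed, asymmetric and of arbitrary strength.

We borrow several ideas. Gaussian conditioning comes from Bolthausen (2014) and Bayati & Montanari (2011). Our guide trajectory is a stationary version of the equations of Mézard & Sakellariou (2011). Conditioning a derivative flow to remove redundant noise is due to Elworthy & Yor (1993). Weak side information is used to decorrelate posteriors by Montanari (2008) and El Alaoui & Montanari (2022). Our entropy continuity estimate is of the kind studied by Polyanskiy & Wu (2016).

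## 3 Theory

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(N^{-D})$ for every $D$. The notation $\tilde O$ hides powers of $\log N$.

### 3.1 Vanilla RNN

Fix $g,\sigma_v>0$ and $\Sigma\in[0,1)$. Put $\sigma^2=(1-\Sigma)\sigma_v^2$ and $\phi=\tanh$. The network is
$$e_t=Wh_{t-1}+s_t+\sigma\xi_t,\qquad h_t=\phi(e_t),\tag{1}$$
where $W_{ij}\sim\mathcal N(0,g^2/N)$, $s_t\sim\mathcal N(0,\Sigma\sigma_v^2I)$ and $\xi_t\sim\mathcal N(0,I)$ are all independent. This is the vanilla RNN of Chen et al. with $\sigma_w=g$, zero bias, standard Gaussian inputs and $VV^\top=\sigma_v^2I$. The decoder knows $W$ and $s=(s_t)$, but not $\xi$.

Let $q$ be the unique solution of $q=g^2Q+\sigma_v^2$, where $Q=\mathbb E\phi(\sqrt q z)^2$ and $z\sim\mathcal N(0,1)$. For centered Gaussians $z_1,z_2$ with variance $q$ and covariance $c$, set
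$$\mathcal C(c)=g^2\,\mathbb E\,\phi(z_1)\phi(z_2)+\Sigma\sigma_v^2 .$$
The Hermite expansion shows that $\mathcal C$ is increasing and strictly convex on $[0,q]$. Also $\mathcal C(0)\ge0$ and $\mathcal C(q)=q-\sigma^2$. So $\mathcal C$ has one fixed point $c^*$ in $[0,q]$, which attracts that interval exponentially fast. The timescale of Chen et al. is
$$\tau=-1/\log\chi,\qquad \chi=\mathcal C'(c^*)\in(0,1).$$

Following their normalization, we start on the sphere $|h_0|^2=NQ$. Given two such states $h^\pm$, let $\mathrm{TV}_T$ be the total variation distance between the two laws of $h_T$, conditional on $W$ and $s$. For equally likely initial states, the best decoder has accuracy $(1+\mathrm{TV}_T)/2$.

**Theorem 1.** *Fix $g,\sigma_v>0$, $\Sigma\in[0,1)$ and $\varepsilon>0$. Let $h^\pm$ be deterministic, with $|h^\pm|^2=NQ$ and $\delta=|h^+-h^-|\ge N^\varepsilon$. Put $T_*=2\tau\log\delta$ and let $N\to\infty$.*

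*(i) If $T\le(1-\varepsilon)T_*$, there is an explicit vector $w_T$, computed from $W$, $s$ and the pair $h^\pm$, such that the sign of $w_T\cdot h_T$ identifies the initial state w.o.p.*

*(ii) If $T\ge(1+\varepsilon)T_*$, then $\mathrm{TV}_T\to0$ in probability.*

For a function $b$, define $\hat b(m)=\mathbb E\,b(m+\sqrt{q-c^*}z)$, and let $f=\hat\phi$. In scalar expectations, $\phi$ is evaluated at $\mathcal N(0,q)$ and $f$ at $\mathcal N(0,c^*)$. Put
$$Q_*=\mathbb Ef^2,\qquad\alpha=\mathbb E\phi'=\mathbb Ef',\qquad\chi_q=g^2\mathbb E(\phi\phi')'.$$
Then $c^*=g^2Q_*+\Sigma\sigma_v^2$ and $\chi=g^2\mathbb Ef'^2$. For $b\in\{\phi,f\}$, the function $zb(z)$ increases with $|z|$ while $b'(z)$ decreases. Gaussian integration by parts and Chebyshev's association inequality therefore give
$$0\le g^2\,\mathbb E(bb')'\le g^2\alpha^2\le\chi.\tag{2}$$

#### 3.1.1 Mean-Field Theory

We first justify mean field theory with tied weights for $O(\log N)$ steps.

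**Lemma 2.** *Let $x$ be an array with i.i.d. rows $x_i$, independent of $W$. Choose $n=O(\log N)$ vectors $z_1,\dots,z_n$ in turn, each as a function of $x$ and the earlier products $Wz_j$. Then row $i$ of $(Wz_1,\dots,Wz_n)$ equals $\Lambda\omega_i$. Here $(\Lambda\Lambda^\top)_{jl}=g^2z_j\cdot z_l/N$, and the $\omega_i$ are i.i.d. $\mathcal N(0,I_n)$ and independent of $x$.*

*Let $w$ be deterministic with $|w|=O(\sqrt N)$. Let $G$ be $\tilde O(1)$-bounded and $\tilde O(1)$-Lipschitz in its first argument. Then w.o.p., simultaneously for all $\Lambda$ with rows of bounded norm,*
$$\frac1N\sum_iw_i\big[G(\Lambda\omega_i,x_i)-\mathbb EG(\Lambda\omega_1,x_1)\big]=\tilde O(N^{-1/2}).$$

*Proof.* Apply Gram–Schmidt to the $z_j$, adding an arbitrary new direction whenever one is dependent. Given the past, $\sqrt NW/g$ maps each new direction to a standard Gaussian vector. These vectors are the columns of $\omega$. For the second claim, apply Hoeffding's inequality on a net of matrices $\Lambda$ of mesh $1/N$. The net has $\exp(\tilde O(1))$ elements. ∎

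The proof also applies to rectangular $W$. When $x$ is Gaussian, truncation extends the lemma to smooth $G$ with polynomially bounded derivatives.

Now consider arrays with a fixed number of columns that satisfy
$$y_t=Wz_{t-1}+x_t,\qquad z_t=F_t(y_t).$$
The columns of $z_0$ are deterministic with norm $O(\sqrt N)$. The rows of $x_t$ are $\mathcal N(0,\Gamma_t)$, independent across rows and times. The maps $F_t$ act on rows and are odd and smooth, with uniformly polynomially bounded derivatives. Define
$$S_1=g^2z_0^\top z_0/N+\Gamma_1,\qquad S_{t+1}=\mathcal F_t(S_t)+\Gamma_{t+1},\qquad\mathcal F_t(S)=g^2\mathbb E_{\mathcal N(0,S)}F_tF_t^\top .$$
In the *mean field law* of a row, different times are independent, $y_t\sim\mathcal N(0,S_t)$, and $y_t-x_t$ is Gaussian and independent of $x_t$. Let $J_t=g\,\mathbb E\,DF_t(y_t)$ under this law.

**Lemma 3.** *Suppose that the $S_t$ are bounded. Suppose that each of the families $D\mathcal F_t(S_t)$ and $J_t$ is triangular in a fixed basis, and that products of any diagonal entry over consecutive times are bounded. Let $G$ be a smooth function, with polynomially bounded derivatives, of boundedly many entries of a row at times $O(\log N)$. Then w.o.p. the average of $G$ over rows is within $\tilde O(N^{-1/2})$ of its mean field expectation. If $G$ is odd, its average with deterministic weights of norm $O(\sqrt N)$ is $\tilde O(N^{-1/2})$.*

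*Proof.* Put $K_{tr}=g^2z_{t-1}^\top z_{r-1}/N$ and $\Delta_t=K_{tt}+\Gamma_t-S_t$. Assume inductively that the $\Delta_t$ and the off-diagonal blocks of $K$ are at most $N^{-1/3}$. Lemma 2, oddness and Taylor expansion give, for $r<t$,
$$\Delta_{t+1}=D\mathcal F_t\Delta_t,\qquad K_{t+1,r+1}=J_tK_{tr}J_r^\top,\qquad K_{t+1,1}=0,$$
each with error $\tilde O(N^{-1/2})$. Products of the triangular matrices grow at most polynomially in $t$. All deviations are therefore $\tilde O(N^{-1/2})$, which closes the induction. The claims follow from Lemma 2, since Gaussian interpolation shows that $\mathbb EG$ is Lipschitz in the covariance. ∎

The decoder can compute the *guide trajectory*
$$m_t=Wp_{t-1}+s_t,\qquad p_t=f(m_t),\qquad |p_0|^2=NQ_*.\tag{3}$$

*Proof of Theorem 1(i).* Choose $p_0$ orthogonal to $h^\pm$, and put
$$w_0=\sqrt N(h^+-h^-)/\delta,\qquad a_t=Ww_{t-1},\qquad w_t=\chi^{-1/2}f'(m_t)\odot a_t .$$
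Take $y_t=(m_t,e_t,a_t)$. Its mean field variances are $c^*,q,g^2$, and $\mathrm{Cov}(m_t,a_t)=0$. The covariance $c_t=\mathrm{Cov}(m_t,e_t)$ is the orbit of $0$ under $\mathcal C$.

In the order $mm,ee,me,ma,aa,ea$, the map $D\mathcal F_t$ is triangular with diagonal
$$g^2\mathbb E(ff')',\quad\chi_q,\quad\mathcal C'(c_t),\quad g^2\mathbb E(ff')'/\sqrt\chi,\quad1,\quad\mathcal C'(c_t)/\sqrt\chi .$$
Also $J_t=\mathrm{diag}(g\alpha,g\alpha,g\alpha/\sqrt\chi)$. By (2) and $c_t\le c^*$, all these entries lie in $[0,1]$. Hence Lemma 3 applies.

By integration by parts, step $t$ multiplies the mean field value of $w\cdot h/N$ by $\mathcal C'(c_t)/\sqrt\chi$. So w.o.p.
$$\frac{w_T\cdot h_T}{\sqrt N}=\pm\frac\delta2\prod_{t\le T}\frac{\mathcal C'(c_t)}{\sqrt\chi}+\tilde O(1).$$
Since $c_t\to c^*$ exponentially, the first term has order $\delta\chi^{T/2}\ge\delta^\varepsilon$. It determines the sign. ∎

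#### 3.1.2 Contraction of the Conditional Jacobian

Assume $0<\Sigma<1$ and fix a length $L$. An *environment* is a tuple $(h,s_1,\dots,s_{L+1},m_1,\dots,m_L)$ with $|h|\le\sqrt N$ and all other norms at most $N$. Given $W$ and an environment, run (1) from $h$ and define the tangent vectors
$$v_0=v,\qquad v_t=d_t\odot Wv_{t-1},\qquad d_t=\phi'(e_t).$$

Section A of the supplement defines when an environment is *typical* for $W$. The definition has parameters $k$ and $L$, and that section proves the following.

**Lemma 4.** *Fix $k,L$. For every deterministic $h_0$ with $|h_0|^2=NQ$, there is a guide such that the environments $(h_t,s_{t+1},\dots,m_{t+1},\dots)$, $t=O(\log N)$, are all typical w.o.p. The probability bound is uniform in $h_0$.*

The central estimate is proved in Sections B–E.

**Proposition 5.** *For each $\kappa\in(\chi,1)$ there are $k,L$ such that, with probability tending to one over $W$, every typical environment and every $|v|\le1$ satisfy*
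$$\mathbb E_\xi\big|\mathbb E_\xi[v_L\mid e_{L+1}]\big|^2\le\kappa^{L+1}/(9g^2).$$

*Proof of Theorem 1(ii).* Let $\Sigma>0$. Work on the event that Proposition 5 holds and $\|W\|\le3g$. Write $P_{t,T}$ for the transition operator given $W$ and $s$. For smooth Lipschitz $F$,
$$v\cdot\nabla P_{0,L+1}F=\mathbb E_\xi\Big[\big(d_{L+1}\odot\nabla F(h_{L+1})\big)\cdot W\,\mathbb E_\xi[v_L\mid e_{L+1}]\Big].$$
By Cauchy–Schwarz, a typical environment at time $t$ gives
$$|\nabla P_{t,t+L+1}F|^2\le\kappa^{L+1}P_{t,t+L+1}|\nabla F|^2 .$$
At every state, the analogous one-step bound holds with factor $9g^2$.

Since $\mathrm{TV}_T$ is nonincreasing, we may assume $T=O(\log N)$. Let $\pi(h_0)$ be the conditional probability, given $W$ and $s$, of meeting an atypical environment by time $T$. For 1-Lipschitz $F$, the quantities $A_t=\mathbb E_\xi|\nabla P_{t,T}F(h_t)|^2$ obey
$$A_t\le\kappa^{L+1}A_{t+L+1}+C^T\pi(h_0).$$
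Therefore $|\nabla P_{0,T}F(h_0)|^2\le C\kappa^T+TC^T\pi(h_0)$, uniformly in $F$.

Integrate the gradient along a great circle from $h^-$ to $h^+$, of length at most $2\delta$. The factor $TC^T$ is polynomial in $N$, whereas $\mathbb E\pi$ decays faster than every power by Lemma 4. Finally, for measurable $|F|\le1$, the function $P_{T,T+1}F$ is smooth and $3g/\sigma$-Lipschitz. Thus, with probability tending to one,
$$\mathrm{TV}_{T+1}\le C\delta\,(\kappa^{T/2}+N^{-1}).$$
Taking $\kappa$ close to $\chi$ proves the claim.

For $\Sigma=0$, reveal a small fraction $\Sigma'$ of the input variance to the decoder. This cannot decrease $\mathbb E\,\mathrm{TV}_T$, and $\tau(\Sigma')\to\tau(0)$ as $\Sigma'\to0$. ∎

### 3.2 MinimalRNN

The gated cell of Chen et al. is
$$u_t=\mathrm{sigmoid}(Wh_{t-1}+Vx_t+b),\qquad h_t=u_t\odot h_{t-1}+(1-u_t)\odot x_t .$$
Here $W_{ij}\sim\mathcal N(0,g^2/N)$, $V_{ij}\sim\mathcal N(0,\sigma_v^2/N)$ and $b_i\sim\mathcal N(\mu_b,\sigma_b^2)$ are independent and drawn once. Put $\bar q=g^2+\sigma_v^2+\sigma_b^2$ and
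$$\tau_{\rm gate}=\Big(2\,\mathbb E\log\big(1+e^{-\mu_b-\sqrt{\bar q}z}\big)\Big)^{-1}\ \ge\ \tfrac12e^{\mu_b-\bar q/2}.$$

**Theorem 6.** *Fix the hyperparameters and $\varepsilon>0$. Let the entries of all the $x_t$ be i.i.d., symmetric, in $[-1,1]$, and independent of the weights and biases. Let $h^\pm\in[-1,1]^N$ be deterministic, of equal norm, and at distance $\delta\ge N^\varepsilon$. If $T\le(1-\varepsilon)2\tau_{\rm gate}\log\delta$, then the sign of $(h^+-h^-)\cdot h_T$ identifies the initial state w.o.p.*

*Proof.* Apply Lemma 2 to the matrix $[W,V,b-\mu_b]$, with its columns rescaled. The gate pre-activations of neuron $i$ are $\mu_b+\Lambda\omega_i$, and the rows of $\Lambda$ have squared norm at most $\bar q$. Unrolling the cell gives
$$h_{T,i}=h_{0,i}\,G(\Lambda\omega_i)+\tilde G(\Lambda\omega_i,x_i),$$
where $G$ is the product of the gates and $\tilde G$ is odd in $x_i$. Both are bounded by one and $O(T)$-Lipschitz. With $w_0$ as above, Lemma 2 gives
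$$w_0\cdot h_T/\sqrt N=\pm\tfrac\delta2\,\mathbb EG+\tilde O(1).$$
Jensen's inequality and concavity of the log-sigmoid give $\mathbb EG\ge e^{-T/(2\tau_{\rm gate})}\ge\delta^{\varepsilon-1}$ for every such $\Lambda$. ∎

## 4 Trainability and Critical Initialization

At $\Sigma=0$, Theorem 1 describes a two-class version of the delayed recall experiment of Chen et al., with the recurrent weights frozen. Before the cutoff, the readout $(W/g)^{T}(h^+-h^-)$ solves the task, where the exponent is a matrix power. After it, every readout has accuracy $1/2+o(1)$, regardless of its architecture or amount of training data.

The theorem also gives an information-theoretic meaning to the edge of chaos, defined by $\chi_1:=g^2\mathbb E\phi'^2=1$.

**Corollary 7.** *For fixed $g,\sigma_v$, the constant $\tau$ in Theorem 1 increases with $\Sigma$, and it diverges as $\Sigma\to1$ if and only if $\chi_1=1$. For fixed $\sigma_v$ and $\Sigma<1$, it is bounded over all gains $g$.*

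*Proof.* As $\Sigma\uparrow1$, the point $c^*$ increases to the smallest fixed point in $[0,q]$ of the map with $\Sigma=1$. By strict convexity, this point is $q$, with slope $\chi_1$, if $\chi_1\le1$. Otherwise its slope is below one.

For the second claim, $\chi<1$ is continuous in $g$ and at most $g^2$. As $g\to\infty$ we have $\mathcal C(qr)/q\to\frac2\pi\arcsin r$. Hence $c^*/q\to0$, and convexity gives $\limsup\chi\le2/\pi$. ∎

At a fixed level of unknown input, tuning the gain therefore improves the vanilla horizon only up to a bounded multiple of $\log N$. By Theorem 6, the gate bias makes this multiple arbitrarily large, at any gain and with no knowledge of the inputs.

## 5 Discussion

In the model studied here, the untied mean field calculation gives the exact leading-order memory horizon of the tied network. Nonlinear decoding does not extend it, even in the chaotic phase.

The upper bound uses zero bias, isotropic white inputs, and initial states independent of the weights. It does not address training of $W$. The exact horizon of the gated cell remains open.

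# Supplemental material

Throughout, $0<\Sigma<1$. Constants written $C$ depend only on $g,\sigma_v,\Sigma$, and not on $k$ or $L$. Besides Gaussian concentration, we use three published results.

- **Transport** (Talagrand, 1996). A law with relative entropy $K$ from a standard Gaussian can be coupled to it at mean squared distance at most $2K$.
- **Gaussian channels** (Guo et al., 2005; Payaró & Palomar, 2009). Observe $\sqrt rU+\zeta$, with $\zeta$ standard Gaussian, together with any fixed side information. Let $\mathrm{Cov}$ be the posterior covariance of $U$. The mutual information has $r$-derivative $\frac12\mathbb E\operatorname{tr}\mathrm{Cov}$, and $\mathbb E\operatorname{tr}\mathrm{Cov}$ has $r$-derivative $-\mathbb E\|\mathrm{Cov}\|_F^2$.
- **Strong freeness** (Fan et al., 2021). A fixed polynomial in independent GOE matrices and bounded deterministic matrices almost surely has norm at most $o(1)$ above the norm obtained by substituting free semicircular elements for the GOE matrices. Taking an off-diagonal block gives the same bound for $W$ and a circular element.

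## A Typical Environments

Choose the guide with $p_0\cdot h_0=|p_0|^2=NQ_*$, which is possible because $Q_*\le Q$. The mean field law is then stationary, with $\mathrm{Var}\,m_t=\mathrm{Cov}(m_t,e_t)=c^*$. For $b\in\mathcal B=\{\phi,\phi',\phi\phi'\}$, call
$$G^b_t=b(e_t)-\hat b(m_t),\qquad G^b_{tr}=G^b_t\,\xi_r-\sigma\mathbf 1_{r=t}\hat b'(m_t)$$
the *centered functions*. Their mean field conditional expectations given $m$ vanish.

Let a second copy of the network share $\xi$ up to time $j$ and use independent noise afterwards. At time $j+l$, the mean field covariance of the copies is the iterate $\mathcal C^l(q)$, which tends to $c^*$. Thus, if $G'$ denotes a centered function $G$ evaluated on the second copy,
$$\text{the mean field value of }GG'\text{ tends to }0\text{ as the time since branching grows.}\tag{4}$$

Our test functions are these products $GG'$, together with $h_rh_t$, $h_rd_t\xi_l$ and $\psi'(m_t)$. Here $\psi=\widehat{\phi\phi'}$, $1\le r,t\le L$ and $1\le l\le L+1$. Given $W$ and an environment, let $\mathcal D$ be the sum, over test functions and $0\le j\le L$, of
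$$\mathbb E_\xi\big|\text{average over neurons}-\text{mean field value}\big|.$$

Put $D_t=\mathrm{diag}f'(m_t)$ and $p_t=f(m_t)$. For a diagonal matrix $E$, define a linear map on $\mathbb R^N\times\mathbb R$ by
$$M_t^E(x,\beta)=B_t^EWx+\Big(\beta-\frac{p_{t-1}\cdot x}{\sqrt N}\Big)\Big(\frac{g^2f''(m_t)}{\sqrt N},\ \chi_q\Big),\qquad B_t^Ey=\Big((D_t+E)y,\ \frac{\psi(m_t)\cdot y}{\sqrt N}\Big).$$
An environment is **typical** if the following hold.

- **(T1)** $\mathcal D\le N^{-1/4}$.
- **(T2)** Every product of $j\le k$ consecutive maps $M_t^{E_t}$, with $2\le t\le L$, $\|E_t\|\le1$ and $\|E_t\|_F\le\varepsilon_0\sqrt N$, has norm at most $Cj^9\chi^{j/2}$.

The constant $C$ and the number $\varepsilon_0=\varepsilon_0(k)>0$ are fixed in the next proof.

*Proof of Lemma 4.* For (T1), apply Lemma 3 to $(m,e,e')$. Use the map $(f(m),\phi(e),\phi(e))$ until branching and $(f(m),\phi(e),\phi(e'))$ afterwards. In the order $mm,ee,e'e',me,me',ee'$, the linearization is triangular. Its diagonal entries lie in $[0,\chi]$, except for the last, which converges exponentially to $\chi$ after branching. The matrices $J_t$ are triangular with diagonal entries $0$ or $g\alpha$. The errors are thus $\tilde O(N^{-1/2})$ w.o.p., and they have bounded second moments. Markov's inequality gives (T1) w.o.p.

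For (T2), let $\Pi$ project onto the span of the $O(\log N)$ guide vectors $p_r$. Conditionally on $s$ and the products $Wp_r$,
$$W=W\Pi+\tilde W(I-\Pi),$$
where $\tilde W$ is an independent copy of $W$.

*The low-rank part.* Let $R_t$ be $M_t^0$ with $W$ replaced by $W\Pi$. It depends on $x$ only through $\Pi x$. By Lemma 3, the vectors $p_r/\sqrt{NQ_*}$ are orthonormal up to $\tilde O(N^{-1/2})$. That lemma also computes inner products involving $Wp_{r-1}=m_r-s_r$. Gaussian integration by parts gives the following, up to $o(1)$ in operator norm.

- The last coordinate of $R_t(x,\beta)$ is $\chi_q\beta$, because $g^2\mathbb E\psi'=\chi_q$.
- The projection under $\Pi$ of the first component of $R_t(p_{r-1},0)$ is $g^2\alpha^2\Pi p_r$ if $r\ne t$. If $r=t$, it is $g^2\mathbb E[(ff')'-ff'']\,p_t=\chi p_t$.

So $R_t$ is block triangular in $(\Pi x,\beta)$, with diagonal blocks of norm at most $\chi+o(1)$. A product of $j\le k$ such maps has norm at most $Cj\chi^j$.

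The fourth moments of the $Wp_r$, also given by Lemma 3, and Cauchy–Schwarz yield $\|E_tW\Pi\|\le C\sqrt{\varepsilon_0}$. Delete the entries of each $E_t$ smaller than $\sqrt{\varepsilon_0}$ in absolute value. The remaining supports lie in a set $\mathcal I$ of at most $k\varepsilon_0N$ coordinates, and
$$M_t^{E_t}=R_t+H_t+O(\sqrt{\varepsilon_0}),\qquad H_t(x,\beta)=B_t^{E_t}\tilde W(I-\Pi)x .$$

*The independent part.* Let $X=\tilde WD_{t+j-1}\tilde W\cdots D_{t+1}\tilde W$, with $1\le j\le k$ factors $\tilde W$. Let $P$ project onto the span of the coordinates in $\mathcal I$ and of all the vectors $p_r$, $D_tp_r$, $D_tWp_r$, $f''(m_t)$ and $\psi(m_t)$. We claim that w.o.p., for all $\mathcal I$,
$$\|X\|\le Cj\chi^{j/2},\qquad\|PXP\|\le\varepsilon_1,\tag{5}$$
where $\varepsilon_1\to0$ as $\varepsilon_0\to0$ at fixed $k$.

For the first bound, write the circular element as $g(\ell_1+\ell_2^*)$, where $\ell_a^*D\ell_b=\mathbf 1_{a=b}\operatorname{tr}D/N$. Only the $j+1$ terms with every $\ell_1$ to the left of every $\ell_2^*$ survive. Each has norm at most $C\chi^{j/2}$, since $g^2\operatorname{tr}D_t^2/N\to\chi$. Strong freeness gives the bound in probability. As $X$ is Lipschitz on $\{\|\tilde W\|\le3g\}$, concentration gives it w.o.p.

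For the second bound, fix unit vectors $a,b$. Integration by parts in the leftmost factor gives $\mathbb E\,a\cdot Xb=O(1/N)$. On $\{\|\tilde W\|\le3g\}$, deviations of size $\varepsilon_1/2$ have probability at most $2e^{-c_k\varepsilon_1^2N}$. A union bound over $\mathcal I$ and over $1/4$-nets of the range of $P$ costs $\exp(O_k(\varepsilon_0\log(1/\varepsilon_0))N)$. This proves (5).

*Expansion.* In a run of factors $H_t$, consecutive copies of $\tilde W$ are separated by
$$(I-\Pi)(D_t+E_t)=D_t+K_t,\qquad K_t=PK_tP,\quad\|K_t\|\le3.$$
By (5), terms with two factors $K_t$ are $O_k(\varepsilon_1)$. A run of length $j$ therefore has norm at most $Cj^3\chi^{j/2}+O_k(\varepsilon_1)$. A run between two factors $R_t$ contributes $O_k(\varepsilon_1)$, since each of its terms contains some $PXP$.

The remaining terms of a product of length $j$ consist of an $H$-run, an $R$-run and an $H$-run, any of which may be empty. There are at most $Cj^2$ of them, each of norm at most $Cj^7\chi^{j/2}$ for small $\varepsilon_0$. This proves (T2). ∎

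## B Smoothing the Worst Case

Let $\theta$ denote an environment together with $v$. We fix $k$ and $L$ as specified in Section E. From now on, $O(\cdot)$ means a bound in every $L^p$, with constants that may depend on $L$, and $o(\cdot)$ is in probability.

**Side information.** Put $\beta_{rt}=h_r\cdot v_t/\sqrt N$. Let $U$ collect all $v_t$, $h_r/\sqrt N$ and $\beta_{rt}$ with $1\le r\le L$ and $0\le t\le L$. Set $\lambda=N^{-1/10}$, draw $\rho,\rho'$ independently and uniformly from $[\lambda,2\lambda]$, and observe
$$Y=\big(\sqrt{\rho N}\,U+\zeta,\ \sqrt{\rho'N}\,v_L+\zeta'\big),$$
where $\zeta,\zeta'$ are independent standard Gaussians. Let $\mathcal G_0$ be generated by $W,\theta,\rho,\rho',Y$, and let $\mathcal G_1$ also include $e_{L+1}$. For either choice of $\mathcal G$,
$$\mathbb E\|\mathrm{Cov}(U\mid\mathcal G)\|_F^2=O\Big(\frac1{\lambda N}\Big),\qquad\mathbb E\big[\mathrm{Cov}(U\mid\mathcal G)\mid W,\theta\big]\preceq\frac I{\lambda N}.\tag{6}$$
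The first bound follows by integrating the Gaussian channel identity over $\rho$. The second compares the posterior mean with the rescaled observation. By the Gaussian capacity bound, $Y$ carries $O(\lambda N)=o(N)$ nats about the path, also conditionally on any part of the path.

Define
$$\Psi(W,\theta)=\mathbb E\big[\,|\mathbb E[v_L\mid\mathcal G_1]|^2\mid W,\theta\big].$$
This dominates the quantity in Proposition 5.

**Continuity.** The observation $(e_{L+1}/\sigma,Y)$ has the form $X+Z$, with $Z$ an independent standard Gaussian of dimension $n=O(N)$. Write $\mathsf H(\rho,\rho')$ for its differential entropy. The channel identity gives
$$\Psi=\mathbb E_\xi|v_L|^2-\frac2{\lambda N}\mathbb E_\rho\big[\mathsf H(\rho,2\lambda)-\mathsf H(\rho,\lambda)\big].$$
Along the linear interpolation $X_r$ from $X$ to $X'$, the entropy of $X_r+Z$ has derivative $\mathbb E\big[\mathbb E[Z\mid X_r+Z]\cdot(X'-X)\big]$. Its absolute value is at most $\sqrt n\|X-X'\|_{L^2}$. Coupling two networks through the same $\xi$ therefore gives
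$$|\Psi-\Psi'|\le O(\lambda^{-1})\,\big\|(U,Wh_L/\sqrt N)-(U',W'h'_L/\sqrt N)\big\|_{L^2(\xi)}.\tag{7}$$

**Selection.** Suppose that Proposition 5 fails with probability bounded below along a subsequence, and call the weight matrix $W'$. Round a violating $\theta$ towards zero to the grid of spacing $N^{-2}$. The grid has $\exp(O(N\log N))$ relevant points. By (7), with probability bounded below, some grid point $\theta(W')$ satisfies (T1) and (T2) with doubled constants and has $\Psi(W',\theta)\ge\kappa^{L+1}/(10g^2)$. Give $\theta$ a dummy value if there is no such point. Henceforth we condition on its not taking that value.

Let $\eta=N^{-2/5}$, let $\Xi$ be an independent Gaussian weight matrix, and set
$$W=\sqrt{1-\eta^2}\,W'+\eta\,\Xi .$$
Compare the two networks under the same noise. Define $\Theta_0=0$ and $\Theta_{t+1}=W'(d'_t\odot\Theta_t)+\eta\Xi h'_t$. Given $W'$ and $\xi$, this vector is Gaussian with coordinate variances $O(\eta^2)$. Hence $|\Theta_t\odot\Theta_t|=O(\eta^2\sqrt N)$. Taylor expansion and induction give
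$$|e_t-e'_t-\Theta_t|=O(\eta^2\sqrt N),\qquad\text{so}\qquad\max_i|e_{t,i}-e'_{t,i}|=O(N^{-3/10}).$$
The right side of (7) is therefore $O(N^{-1/5})$, and
$$\liminf\mathbb E\Psi(W,\theta)\ge\kappa^{L+1}/(10g^2).\tag{8}$$
Since $\|W-W'\|=o(1)$, the pair $(W,\theta)$ has $\mathcal D=o(1)$. With probability tending to one, it satisfies (T2) with a tripled constant. We will contradict (8).

**The score of the selection.** Write $W'=\sqrt{1-\eta^2}\,W+\eta\Xi'$. Before conditioning, $\Xi'$ is independent of $W$. The log-density of $W$ given $W'$ has gradient
$$-\frac N{g^2}W+\frac{N\sqrt{1-\eta^2}}{g^2\eta}\Xi'.$$
Let $S_*$ be the conditional mean of the second term given $(W,\theta)$. The variable $\theta$ has entropy $O(N\log N)$, so the transport inequality gives $\mathbb E\|\mathbb E[\Xi'\mid W,\theta]\|_F^2=O(\log N)$. Thus
$$\mathbb E\|S_*\|_F^2=O(N^2\eta^{-2}\log N).\tag{9}$$

## C A Cavity Identity

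Let $\mathcal G$ be $\mathcal G_0$ or $\mathcal G_1$. A bar denotes conditional expectation given $\mathcal G$. The conditional covariance $\mathrm{Cov}(\cdot,\cdot)$ of two vectors is taken coordinate by coordinate. Put
$$\gamma_{rt}=\bar\beta_{rt}-\bar h_r\cdot\bar v_t/\sqrt N,\qquad\gamma_{0t}=0 .$$

**Lemma 8.** *Let $b_i$ be a fixed bounded function of $(e_{1,i},\dots,e_{L,i})$. For $0\le t<L$, in Euclidean norm,*
$$\overline{b\odot Wv_t}=\bar b\odot W\bar v_t+\frac{g^2}{\sigma\sqrt N}\sum_{r=0}^L\gamma_{rt}\,\mathrm{Cov}(b,\xi_{r+1})+o(1).$$

*Proof.* Draw four paths independently from the posterior given $\mathcal G$, and label them by superscripts. Jointly with the observations, each has the law of the true path. We integrate by parts in $W$, holding the pre-activations and observations fixed. Thus $\xi_{r+1}=(e_{r+1}-s_{r+1}-Wh_r)/\sigma$ varies with $W$, while $b$ does not.

The log-density of one path together with the observations has $W$-gradient
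$$S=\sigma^{-1}\sum_{r=0}^L\xi_{r+1}h_r^\top+S_Y,$$
where $S_Y$ comes from $Y$. At fixed pre-activations, the derivative of $U$ in $W$ has norm $O(1)$. Hence $\|S_Y\|_F=O(\sqrt\lambda N)$ and $\|S\|_F=O(N)$. The joint log-density of the four paths and the observations has gradient $\sum_aS^a-3\bar S$.

Let $w$ be $Wv_t$ or one of the $\xi_r/\sqrt N$. Put
$$\Delta=v_t^1-v_t^2,\qquad y=b^1\odot b^3\odot(w^3-w^4),$$
$$R=y\cdot W\Delta-\frac{g^2}{\sigma N}\sum_{a=1,2}\sum_{r=0}^L(y\cdot\xi^a_{r+1})(h_r^a\cdot\Delta).$$
Integrate by parts against the matrix field $R\,y\Delta^\top$, conditionally on $W'$. The paths depend on $W'$ only through $(W,\theta)$, so the term in $\Xi'$ can be replaced by $S_*$. We obtain
$$\mathbb ER^2=\frac{g^2}N\mathbb E\Big[\operatorname{div}_W(R\,y\Delta^\top)+R\;y\cdot\big(S_*+S^3+S^4-3\bar S+S_Y^1+S_Y^2\big)\Delta\Big].\tag{10}$$
We show that each term on the right tends to zero.

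*Score terms.* By (9) and the second bound in (6),
$$N^{-2}\,\mathbb E|S_*\Delta|^2=O\big(\log N/(\eta^2\lambda N)\big)\to0 .$$
Given $\mathcal G$, the vector $\Delta$ is centered and independent of $S^3+S^4-3\bar S$. Its covariance has vanishing norm by the first bound in (6), which handles these terms. The terms $S_Y^1,S_Y^2$ contribute $O(\sqrt\lambda)$.

*Divergence terms.* The derivative of $R$ in the direction $y\Delta^\top$ is $O(1)$. The differentials of $\Delta$ and $y$ are sums of boundedly many expressions $A(dW)a$ with $\|A\|,|a|=O(1)$. Such an expression in $d\Delta$ contributes $a\cdot Ay=O(1)$ to $\operatorname{div}(y\Delta^\top)$. One in $dy$ contributes $(\operatorname{tr}A)(a\cdot\Delta)$. In that case $a$ depends only on $\mathcal G$ and paths 3 and 4, so $a\cdot\Delta\to0$ in $L^2$ by (6). The divergence is therefore $o(N)$ in $L^1$.

It follows from (10) that $R=o(1)$. By (6),
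$$h_r^1\cdot\Delta/\sqrt N=\gamma_{rt}+o(1),\qquad h_r^2\cdot\Delta/\sqrt N=-\gamma_{rt}+o(1).$$
Consequently $y\cdot(z^1-z^2)=o(1)$, where
$$z=Wv_t-\frac{g^2}{\sigma\sqrt N}\sum_r\gamma_{rt}\xi_{r+1}.$$
The vector $b^1\odot b^3\odot(z^3-z^4)$ is a combination of the finitely many choices of $y$, with $O(1)$ coefficients. Hence
$$|\mathrm{Cov}(b,z)|^2=\mathbb E\big[(b^1\odot b^3\odot(z^3-z^4))\cdot(z^1-z^2)\mid\mathcal G\big]=o(1).$$
This is the claim. ∎

## D The Posterior at Most Times

For $a\in\mathbb R^{L+1}$, write $\xi_a=\sum_ra_r\xi_r$. Define
$$\mathrm{err}_t=\frac1{\sqrt N}\sum_{\mathcal G\in\{\mathcal G_0,\mathcal G_1\}}\sum_{b\in\mathcal B}\Big(\big|\overline{G^b_t}\big|+\sup_{|a|=1}\big|\mathrm{Cov}(b(e_t),\xi_a)-\sigma a_t\hat b'(m_t)\big|\Big).$$

**Lemma 9.** *For each $\varepsilon'>0$ and all large $L$, with probability tending to one, $\max_t\mathrm{err}_t\le C$ and $L^{-1}\sum_{t\le L}\mathrm{err}_t\le\varepsilon'$.*

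*Proof.* The law of large numbers gives
$$\sup_{|a|\le1}\frac1N\sum_i\xi_{a,i}^4\le3+o(1),\tag{11}$$
which implies the first claim.

*Step 1: one window.* Let $\mathcal W\subset\{1,\dots,L\}$ be an interval of length $n$, followed by time $c$. Let $\mathcal T\supset\mathcal G_1$ be generated by $\mathcal G_0$ and all $e_r$ with $r\notin\mathcal W$. Let $\mu$ be the conditional law of $(\xi_r)_{r\in\mathcal W}$ given $\mathcal T$.

Without $Y$, its density relative to the standard Gaussian is proportional to
$$\exp\big(-|e_c-s_c-Wh_{c-1}|^2/2\sigma^2\big).$$
With probability tending to one, the exponent varies by at most $CN$. Observing $Y$ adds $o(N)$ to this bound on the relative entropy. So $\mu$ has relative entropy at most $CN$, whatever the length of the window.

Consider the time shifts $G_t$ of one centered function, involving times within distance $l$ of $t$. Fix $j>l$. When $[t-j,t+l]\subset\mathcal W$, let $NK_t$ be the conditional relative entropy under $\mu$ of $(\xi_{t-j+1},\dots,\xi_{t+l})$ given the earlier noise. The chain rule gives $\sum_tK_t\le C(j+l)$.

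Given the path up to time $t-j$, couple this noise to fresh Gaussian noise by the transport inequality. The dynamics over these steps are Lipschitz with a constant $C_j$. Therefore the conditional means of $G_t$ under the two laws differ by at most $C_j(K_t+\sqrt{K_t})N$ in mean square. The square root arises from applying Cauchy–Schwarz to the unbounded factor $\xi_r$, whose Gaussian copy has bounded fourth moments.

Under fresh noise, the squared norm of the conditional mean equals the conditional expectation of $G_t\cdot G'_t$ for copies that branch at time $t-j$. By $\mathcal D=o(1)$ and (4), this is $(\epsilon_j+o(1))N$, where $\epsilon_j\to0$ as $j\to\infty$.

Average over $t$, bounding the $O(j)$ boundary terms trivially. The result is at most $2\epsilon_j+C_j/\sqrt n+o(1)$. Choosing $j$ to grow slowly with $n$ gives
$$\frac1n\sum_{t\in\mathcal W}\frac{|\mathbb E[G_t\mid\mathcal T]|^2}N\le\varpi(n)+o(1),\tag{12}$$
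where $\varpi(n)\to0$ and $\varpi$ depends on the centered function but not on $L$. Uniform integrability preserves this bound after conditioning on $\mathcal G$.

*Step 2: near and far times.* We have
$$\mathrm{Cov}(b(e_t),\xi_a)=\overline{G^b_t\odot\xi_a}-\overline{G_t^b}\odot\bar\xi_a .$$
Partition time into windows of length $n$, discarding the last one. For $t\in\mathcal W$, split $a$ into its part on $\mathcal W\cup\{c\}$ and the rest, $a_{\rm far}$.

The vector $\xi_{a_{\rm far}}$ is $\mathcal T$-measurable. In its contribution we may thus replace $G_t^b$ by the bounded vector $\mathbb E[G_t^b\mid\mathcal T]$. By Cauchy–Schwarz, (11) and (12), the time average of this contribution to $\mathrm{err}_t$ is at most $C\varpi(n)^{1/4}+o(1)$. The same bound handles $\overline{G^b_t}$ and $\overline{G^b_t}\odot\bar\xi_a$. Choose $n$ to make these terms small.

After subtracting $\sigma a_t\hat b'(m_t)$, the near part has norm at most $\sum_{|r-t|\le n}|\overline{G^b_{tr}}|$. This involves the shifts of a number of centered functions that depends only on $n$. Apply (12) to each, now with the window $\{1,\dots,L\}$, and take $L$ large. ∎

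## E Proof of Proposition 5

Write $\beta_t=(\beta_{rt})_{r=1}^L$ and $\gamma_t=(\gamma_{rt})_{r=1}^L$, and put
$$Z_t=|\mathbb E[v_t\mid\mathcal G_0]|+|\mathbb E[v_t\mid\mathcal G_1]|+|\beta_t| .$$
By (6), $\beta_t=\bar\beta_t+o(1)$. Since $\mathcal D=o(1)$, the vectors $h_r/\sqrt N$ have Gram matrix $QI+o(1)$. Hence $Z_0\le C$ and $|\gamma_t|\le|\beta_t|+|\bar v_t|+o(1)$.

First apply Lemma 8 with $\mathcal G_0$ and $b=h_r\odot d_t$, and sum over neurons. Here $|\bar\xi_l|=o(\sqrt N)$ by the transport inequality, because $Y$ carries $o(N)$ information. The test functions $h_rd_t\xi_l$ give
$$\beta_{rt}=\overline{h_r\odot d_t}\cdot W\bar v_{t-1}/\sqrt N+\chi_{rt}\gamma_{r-1,t-1}+o(1),$$
with $\chi_{rt}=g^2\alpha^2$ for $r\ne t$ and $\chi_{tt}=\chi_q$. By (2) and the Gram matrix bound,
$$|\beta_t|\le\chi|\beta_{t-1}|+C\,|\mathbb E[v_{t-1}\mid\mathcal G_0]|+o(1).\tag{13}$$

Next apply Lemma 8 with either $\mathcal G$, taking $b=\phi'(e_t)$ and $b=(\phi\phi')(e_t)$. Together with (13), this gives $Z_t\le CZ_{t-1}+o(1)$ at all times. For $t\ge2$, the definitions of $\mathrm{err}_t$ and $M_t^E$ give the sharper statement
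$$\big|(\bar v_t,\beta_{tt})-M_t^{E_t}(\bar v_{t-1},\beta_{t-1,t-1})\big|\le C(\mathrm{err}_t+\mathrm{err}_{t-1})Z_{t-1}+o(1).\tag{14}$$
Here $E_t=\mathrm{diag}(\bar d_t-f'(m_t))$ satisfies $\|E_t\|\le1$ and $\|E_t\|_F\le\mathrm{err}_t\sqrt N$.

Call a block $[t,t+k]$ with $t\ge1$ *good* if $\mathrm{err}_r\le\varepsilon_2$ throughout. Choose $\varepsilon_2\le\varepsilon_0$ small enough in terms of $k$. On a good block, (14) and (T2) give $|\bar v_{t+j}|\le Ck^9\chi^{j/2}Z_t+o(1)$ for $j\le k$ and both choices of $\mathcal G$. Then (13) gives
$$Z_{t+k}\le Ck^{10}\chi^{k/2}Z_t+o(1).$$

Fix $\chi<\kappa_1<\kappa_2<\kappa$, and choose $k$ so that this factor is at most $\kappa_1^{k/2}$. Divide $[0,L]$ into consecutive blocks. Each block that is not good multiplies $Z$ by at most $C^k$. By Lemma 9, the fraction of such blocks is as small as we wish once $L$ is large.

For large $L$, therefore, $Z_L\le\kappa_2^{L/2}$ with probability tending to one. Uniform integrability gives
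$$\limsup\mathbb E\Psi(W,\theta)\le\kappa_2^L .$$
Taking $L$ also so large that $\kappa_2^L<\kappa^{L+1}/(10g^2)$ contradicts (8). The choices of $k$ and $L$ depended only on $g,\sigma_v,\Sigma,\kappa$, so the proposition follows. ∎
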